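# Shifted CholeskyQR3 for numerically singular Gaussian and row-graded matrices with a gap at the shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for Shifted CholeskyQR3 require $\kappa_2(X)$ to stay below $1/u$, where $u$ is the unit roundoff. With their column-based shift $s$, however, Fan, Guan and Qiao factor a matrix with $\kappa_2(X)=3.4\times10^{18}$ in double precision. We ask what allows the algorithm to pass $1/u$. We prove that a gap in the singular values around $\sqrt s$, if the leading columns reveal it, lowers the column-scaled condition number of the first $Q$-factor. The bound is attained up to a constant. Our main result concerns rounded $m\times n$ matrices with independent Gaussian rows, where $m\ge Cn^3\log(1/u)$ and no two columns are nearly parallel. Under a quantitative gap condition, the unmodified algorithm is stable with probability at least $1-u$, even if the covariance is singular. This is proved for round-to-nearest arithmetic, with a specified substitution order and no fused multiply-add, and uses no probabilistic model of rounding errors. Its constants are not explicit. For row-graded matrices with a wide enough gap, we obtain explicit guarantees up to $\kappa_2(X)$ of order $u^{-3/2}$. A $2\times2$ example shows that this exponent is sharp.

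## 1 Introduction

Block Krylov methods, eigensolvers and low-rank approximation all orthogonalize tall matrices whose columns may be dependent to working precision. CholeskyQR-type algorithms are attractive there because they need little communication. Their theory, however, assumes numerical full rank.

### 1.1 CholeskyQR2 and its properties

Let $X\in\mathbb R^{m\times n}$ with $m\ge n\ge2$. CholeskyQR forms $X^\top X$, computes its Cholesky factor $R$, and solves $QR=X$ for $Q$. CholeskyQR2 repeats this on $Q$. Put
$$\varepsilon=mnu+n(n+1)u .$$

**Lemma 1 (CholeskyQR2 [17]).** If $8\kappa_2(X)\sqrt\varepsilon\le1$, the loss of orthogonality of CholeskyQR2 in the Frobenius norm is at most $6\varepsilon$.

### 1.2 Shifted CholeskyQR3 and its problems

Fukaya, Kannan, Nakatsukasa, Yamamoto and Yanagisawa [9] place a shifted step before CholeskyQR2.

**Algorithm 1.** $[Q_2,R_4]=\mathrm{SCholeskyQR3}(X)$

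1. $R=\mathrm{Cholesky}(X^\top X+sI)$, $\;Q=XR^{-1}$.
2. $[Q_1,R_1]=\mathrm{CholeskyQR}(Q)$, $\;R_2=R_1R$.
3. $[Q_2,R_3]=\mathrm{CholeskyQR}(Q_1)$, $\;R_4=R_3R_2$.

They take $s=11\varepsilon\|X\|_2^2$ and prove stability for $\kappa_2(X)\le1/(96\varepsilon)$. Fan, Guan and Qiao [8] use the largest column norm $[X]_g$ and take $s=11\varepsilon[X]_g^2$. Their condition is $\kappa_2(X)\le1/(86p\varepsilon)$, where $p=[X]_g/\|X\|_2$. Later analyses treat sparse inputs [10], random rounding errors [11], mixed precision [14] and matrix-free variants [2]. Their ranges also end at order $1/u$ or earlier.

The authors of [9] remark that the algorithm often works outside its proved range. The experiments in [8] contain a striking case. On an arrowhead matrix with $\kappa_2(X)=3.4\times10^{18}$, the column-based shift succeeds and the original shift fails. This suggests our question.

> *What allows Shifted CholeskyQR3 to factor a matrix that is singular to working precision, and does this extend to dense matrices?*

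The usual analysis meets two obstacles. First, $\kappa_2(Q)$ is too large for Lemma 1. Second, the error of the triangular solve can exceed $\sigma_n(X)$, so the computed $Q$ might be singular.

It is folklore that rounding errors tend to lift zero singular values, and Rump's inversion method exploits this [16]. For stochastic rounding of a matrix it is a theorem [7, 15]. Here rounding is deterministic, and the lifting must survive a solve with a factor $R$ that depends on the whole input.

### 1.3 Contributions of this work

We use binary arithmetic with $u\le2^{-24}$, rounding to nearest with ties to even, an unbounded exponent range and no fused multiply-add. The Gram matrices and Cholesky factors are computed by fixed conventional algorithms. Each row $q$ of $Q$ is obtained from the corresponding row $x$ of $X$ by
$$t_j^{(0)}=x_j,\qquad t_j^{(i)}=fl\big(t_j^{(i-1)}-fl(q_ir_{ij})\big)\ \ (1\le i<j),\qquad q_j=fl\big(t_j^{(j-1)}/r_{jj}\big).\tag{1}$$
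Throughout, $X\ne0$, $\varepsilon\le10^{-4}$, and $s$ is a floating-point number with
$$10\varepsilon[X]_g^2\le s\le[X]_g^2/100.\tag{2}$$
We call $s$ a *column shift* if also $s\le12\varepsilon[X]_g^2$. This includes the computed shift of [8]. Algorithm 1 *succeeds* if no Cholesky factorization breaks down and
$$\|Q_2^\top Q_2-I\|_F\le3\varepsilon,\qquad\|Q_2R_4-X\|_F\le6n^2u\|X\|_2.\tag{3}$$

**Definition 1.** For a matrix $W$, let $D_W$ be the diagonal matrix of its column norms. Let $W_{1:k}$ consist of its first $k$ columns, and let $P_k$ be the orthogonal projector onto their span. Define
$$\chi(W)=\max_{y\ne0}\frac{\|D_Wy\|_2}{\|Wy\|_2},\qquad\alpha_k(W)=\sigma_k(W_{1:k}),\qquad\beta_k(W)=\|(I-P_k)W\|_2,$$
with $\chi(W)=\infty$ if $W$ is rank deficient. The *gap factor* of $X$ at the shift $s$ is
$$\theta=\min\Big\{\frac14,\ \min_{1\le k<n}\Big(\frac{\sqrt s}{\alpha_k(X)}+\frac{\beta_k(X)}{\sqrt s}\Big)\Big\}.$$

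The number $\chi(W)^{-2}$ is the smallest eigenvalue of $W^\top W$ scaled to unit diagonal, and $1\le\chi(W)\le\kappa_2(W)$. The gap factor lies in $[\sqrt{10\varepsilon},1/4]$. It is small when no singular value is near $\sqrt s$ and the leading columns capture the large ones.

**Theorem 1 (The conditioning of $Q$ in terms of columns).** Step 1 of Algorithm 1 does not break down. If the exact product of its computed factors has $\sigma_n(QR)>0$, then
$$\chi(Q)\le3+\frac{5\theta\sqrt s}{\sigma_n(QR)}.\tag{4}$$
If $\sigma_n(QR)\ge25\theta\sqrt{s\varepsilon}$, then Algorithm 1 succeeds.

The factor $\theta$ removes the first obstacle. Our main result removes the second for Gaussian rows. Below, $G$ is an $m\times n$ matrix of independent standard normal variables, and $fl(GH)$ is the entrywise rounding of the exact product.

**Theorem 2 (Numerically singular matrices with Gaussian rows).** There are absolute constants $c,C>0$ with the following property. Let $H\in\mathbb R^{n\times n}$ be possibly singular, with $1/2\le[H]_g\le1$. Let $1\le k<n$ and $L\ge1$, and assume that:

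- every column of $H$ has norm at least $1/L$;
- the sine of the angle between any two columns is at least $u$;
- $\alpha_k(H)>0$ and $\|H_{1:k}^+H\|_2\le L$.

Let $m\ge Cn^3\log(1/u)$, and apply Algorithm 1 with a column shift to $X=fl(GH)$.

(a) If $\sqrt\varepsilon/\alpha_k(H)+\beta_k(H)\le c/(Ln^{5/2})$, then with probability at least $1-u$,
$$\sigma_n(QR)\ge\frac{c\,u\sqrt m}{nL^2}.$$

(b) If $\sqrt\varepsilon/\alpha_k(H)+\beta_k(H)/\sqrt\varepsilon\le c/(L^2mn^2)$, then Algorithm 1 succeeds with probability at least $1-u$.

The only randomness is in the input. For the Gaussian analogue of the SVD-based test matrices of [8, 9], the hypotheses on $H$ reduce to a condition on the spectrum.

**Corollary 1 (Random singular vectors).** There is an absolute constant $C$ with the following property. Let $m\ge Cn^3\log(1/u)$, $0<\delta<1/2$ and $\Gamma=m(n/\delta)^C$. Let $\Sigma=\mathrm{diag}(\sigma_i)$ with $1=\sigma_1\ge\dots\ge\sigma_n\ge0$, and suppose that
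$$\sigma_k\ge\Gamma\sqrt\varepsilon,\qquad\sigma_{k+1}\le\sqrt\varepsilon/\Gamma\qquad\text{for some }2\le k<n.$$
Let $V$ be Haar orthogonal and independent of $G$. With a column shift, Algorithm 1 succeeds on $fl(G\Sigma V^\top)$ with probability at least $1-\delta-u$.

Any number of $\sigma_{k+1},\dots,\sigma_n$ may be zero. The next result is deterministic.

**Theorem 3 (A sufficient condition for $\kappa_2(X)$).** Let $X$ have full rank and satisfy one of the following:

(i) $\sigma_n(X)\ge2.1n^2u[X]_g$;

(ii) $\|X^+\Lambda^{-1}\|_2\|\Lambda X\|_2\le2/\sqrt\varepsilon$ for some positive diagonal matrix $\Lambda$.

Then $\sigma_n(QR)\ge\sigma_n(X)/2$, and Algorithm 1 succeeds if $\sigma_n(X)\ge50\theta\sqrt{s\varepsilon}$. For a column shift it suffices that
$$\kappa_2(X)\le\frac1{174\,\theta p\varepsilon}.\tag{5}$$

We call $X$ *row-graded* if (ii) holds. For square $X$, the left side of (ii) is $\kappa_2(\Lambda X)$. The condition of [8] implies both (i) and (5). For row-graded matrices with $\theta$ of order $\sqrt\varepsilon$, the range (5) is of order $p^{-1}\varepsilon^{-3/2}$.

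**Theorem 4 (Limits of the gap condition).**

(a) Suppose that $\sigma_n(X)\le n^2u[X]_g$ and $\sqrt s/2\le\sigma_i(X)\le2\sqrt s$ for some $i$. Suppose that the last entries of the two corresponding unit right singular vectors have modulus at least $1/2$. Then $u\,\chi(Q)^2\ge m/(120n^3)$.

(b) Let $2V$ be the Sylvester–Hadamard matrix of order 4. Let $X=\Sigma V^\top$ have any positive floating-point singular values with $\sigma_4\le\sqrt s$. Then
$$\frac{\theta\sqrt s}{140\,\sigma_4}\le\chi(Q)\le3+\frac{10\,\theta\sqrt s}{\sigma_4}.$$

(c) Let $X=\begin{pmatrix}1&1\\0&\delta\end{pmatrix}$ with a floating-point number $0<\delta\le u$, and take the column shift $s=110u$. Algorithm 1 succeeds if $\delta\ge25000\,u^{3/2}$ and breaks down if $\delta\le70\,u^{3/2}$.

In (a), once $m\ge120n^3$, a single singular value near $\sqrt s$ makes the scaled second Gram matrix singular to working precision. Parts (b) and (c) show that the factor $\theta$ and the exponent $3/2$ cannot be improved in general.

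**Table 1.** Comparison of sufficient conditions.

| Analysis | Inputs | Condition |
|---|---|---|
| [9] | all | $\kappa_2(X)\le1/(96\varepsilon)$ |
| [8] | all | $\kappa_2(X)\le1/(86p\varepsilon)$ |
| Theorem 3 | (i) or (ii) | $\kappa_2(X)\le1/(174\theta p\varepsilon)$ |
| Corollary 1 | tall Gaussian, with high probability | a gap around $\sqrt\varepsilon$; $\Sigma$ may be singular |

### 1.4 Outline and notations

Section 2 collects known lemmas, and Section 3 treats the quantities of Definition 1. The theorems are proved in Section 4. Section 5 discusses examples, and Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm and $W^+$ for the pseudoinverse. The vector $W_{>i,j}$ is the part of column $j$ below row $i$. Put $\gamma_j=ju/(1-ju)$, so that $\gamma_j\le1.001ju$ for $j\le m+1$. In proofs, $C$ denotes an absolute constant that may change from line to line.

## 2 Preliminary lemmas

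**Lemma 2 (Matrix products [12, Ch. 3]).** If the inner dimension is $l$, then $|fl(AB)-AB|\le\gamma_l|A||B|$ for the conventionally computed product.

**Lemma 3 (Cholesky factorization [5], [12, Ch. 10]).** Let $B$ be symmetric with positive diagonal. Suppose that, after scaling to unit diagonal, its smallest eigenvalue exceeds $n\gamma_{n+1}/(1-\gamma_{n+1})$. Then Cholesky factorization runs to completion with a nonsingular factor $R$, and
$$|R^\top R-B|_{ij}\le\frac{\gamma_{n+1}}{1-\gamma_{n+1}}\sqrt{b_{ii}b_{jj}}.$$

**Lemma 4 (Substitution [12, Ch. 8]).** In (1), for $0\le i<j$,
$$\Big|t_j^{(i)}-\sum_{l=i+1}^jq_lr_{lj}\Big|\le\gamma_n\sum_{l=i+1}^j|q_l||r_{lj}|.$$
In particular, $|QR-X|\le\gamma_n|Q||R|$.

**Lemma 5 (Gaussian estimates).**

(a) [4] With probability at least $1-2e^{-r^2/2}$, all singular values of $G$ are within $\sqrt n+r$ of $\sqrt m$.

(b) [1] Let $z,z'$ be centered Gaussian vectors with $\mathrm{Cov}(z)\preceq\mathrm{Cov}(z')$. Then $\mathbb P(z\in K)\ge\mathbb P(z'\in K)$ for every symmetric convex set $K$.

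## 3 Some properties of $\chi$, $\alpha_k$ and $\beta_k$

It is known that column scaling does not affect Cholesky factorization or CholeskyQR; see [5] and [3, §3.3]. We need explicit constants.

**Lemma 6 (CholeskyQR in terms of $\chi$).** If $W\in\mathbb R^{m\times n}$ and $\chi(W)^2\varepsilon\le1/16$, then $[U,T]=\mathrm{CholeskyQR}(W)$ runs to completion, and
$$\|U^\top U-I\|_F\le2.2\chi(W)^2\varepsilon,\qquad\|U\|\le1.036,\qquad\|T\|\le1.001\|W\|.$$

*Proof.* Write $D=D_W$ and $\chi=\chi(W)$, and let $B$ be the computed Gram matrix. By Lemma 2, $D^{-1}BD^{-1}$ has diagonal entries at most $1.001$ and smallest eigenvalue at least $\chi^{-2}-1.001\varepsilon\ge14\varepsilon$. Lemma 3 applies, and
$$\|D^{-1}(T^\top T-W^\top W)D^{-1}\|_F\le1.01\varepsilon.$$
This gives the bound on $\|T\|$, as well as $[TD^{-1}]_g\le1.001$ and $\|DT^{-1}\|^2\le1.068\chi^2$. Thus $U_0=WT^{-1}$ satisfies $\|U_0^\top U_0-I\|_F\le1.08\chi^2\varepsilon$ and $\|U_0\|\le1.034$. By Lemma 4 and $n^2u\le\varepsilon/2$,
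$$\|U-U_0\|_F\le\gamma_n\|U\|_F\|TD^{-1}\|_F\|DT^{-1}\|\le0.52\chi\varepsilon\|U\|.$$
Since $\chi\varepsilon\le0.0025$, we get $\|U\|\le1.036$. Finally,
$$\|U^\top U-I\|_F\le1.08\chi^2\varepsilon+2.07\cdot0.54\chi\varepsilon\le2.2\chi^2\varepsilon.\qquad\square$$

The next lemma is the usual argument behind randomized rank-revealing factorizations [6].

**Lemma 7 (Leading columns and singular values).** Let $Z=\Sigma V^\top$ be square with $\sigma_k>0$ and $k<n$. Suppose that the leading $k\times k$ block $V_0$ of $V^\top$ has $\|V_0^{-1}\|\le\ell$. Then
$$\alpha_k(Z)\ge\sigma_k/\ell,\qquad\beta_k(Z)\le2\ell\sigma_{k+1},\qquad\|Z_{1:k}^+Z\|\le3\ell^2.$$

*Proof.* The first $k$ rows of $Z_{1:k}$ give the first bound. Let $K$ be $V_0^{-1}$ times the first $k$ rows of $V^\top$, so that $\|K\|\le\ell$. The first $k$ rows of $Z-Z_{1:k}K$ vanish, and the remaining block has norm at most $(1+\ell)\sigma_{k+1}$. As $\ell\ge1$, this gives the second bound. The third follows from $Z_{1:k}^+Z=K+Z_{1:k}^+(Z-Z_{1:k}K)$. $\square$

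## 4 Theoretical analysis

### 4.1 General settings

Define $E$, $S$ and $F$ from the computed factors of Step 1 by
$$R^\top R=X^\top X+S,\qquad S=sI+E,\qquad QR=X+F.\tag{6}$$
No assumption is made on the rank of $X$.

A *boundary* is the midpoint of two consecutive floating-point numbers. Consecutive positive boundaries have ratio at least $1+u$.

### 4.2 Some lemmas for proving the theorems

The first lemma follows the approach of [8, 9].

**Lemma 8 (The shifted step).** Step 1 runs to completion, and
$$\|E\|\le s/8,\qquad\|R^{-1}\|\le1.07/\sqrt s,\qquad\|R\|\le1.006\|X\|,\qquad\|Q\|\le1.003,$$
$$\|F\|\le1.02n^2u[X]_g\le0.051s/[X]_g\le0.0051\sqrt s.\tag{7}$$
For every positive diagonal matrix $\Lambda$,
$$\|\Lambda F\|\le0.172\sqrt\varepsilon\,\|\Lambda X\|.\tag{8}$$

*Proof.* Forming the Gram matrix causes an error of norm at most $1.001mnu[X]_g^2$. Adding the shift contributes at most $1.011u[X]_g^2\le0.102\varepsilon[X]_g^2$. The resulting matrix has diagonal entries at most $1.011[X]_g^2$ and smallest eigenvalue at least $8\varepsilon[X]_g^2$.

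Lemma 3 therefore applies, with a further error of norm at most $1.013n(n+1)u[X]_g^2$. Hence $\|E\|\le1.12\varepsilon[X]_g^2\le s/8$. The bounds on $R$ and $R^{-1}$ follow from (6), as do $[R]_g\le1.006[X]_g$ and $\|XR^{-1}\|\le1$.

By Lemma 4, $\|\Lambda F\|\le1.01n^2u[X]_g\|\Lambda Q\|$. By (2),
$$1.01n^2u[X]_g\|R^{-1}\|\le0.171\sqrt\varepsilon\le0.002.$$
Since $\Lambda Q=\Lambda XR^{-1}+\Lambda FR^{-1}$, we obtain $\|\Lambda Q\|\le1.003\|\Lambda XR^{-1}\|$. This gives (8). Taking $\Lambda=I$ gives the bound on $Q$ and (7). $\square$

**Lemma 9 (Crossing a boundary).** If $Y\sim N(\mu,\rho^2)$ with $\rho>0$, and $\eta>0$, then
$$\mathbb P\big(fl(Y)\ne fl((1+\eta)Y)\big)\le C\eta\,(1/u+|\mu|/\rho).$$

*Proof.* Let $\varphi$ be the density of $Y$. For each sign of $Y$, the variable $\log|Y|$ has subdensity $\psi(z)=e^z\varphi(\pm e^z)$. This function is unimodal, because $y\varphi(\pm y)$ is log-concave for $y>0$. It is bounded by $1+|\mu|/\rho$.

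The event requires $\log|Y|\in[\log b-\eta,\log b]$ for some positive boundary $b$. The points $\log b$ are at least $u/2$ apart. By unimodality, for every $r$,
$$\sum_b\psi(\log b-r)\le2/u+2\max\psi.$$
Integrate over $0\le r\le\eta$ and add the two signs. $\square$

The next lemma is the core of Theorem 2. We stretch a Gaussian row by so little that exactly one of its rounded entries changes. We then show that this change survives the substitution.

**Lemma 10 (One row and a fixed triangular factor).** There are absolute constants $c_1,c_2>0$ with the following property. Put $\tau=c_1n^{-5/2}$ and assume $\tau\ge n^2\sqrt u$. Let $H$ and $R$ be upper triangular, with $R$ a fixed nonsingular floating-point matrix. Let $1\le k<n$, and suppose that:

1. the columns of $H$ have norms in $[1/2,1]$, and the sines of their pairwise angles are at least $u$;
2. $[R]_g\le4$, $\|HR^{-1}\|\le4$ and $\|R^{-1}\|\le4/(n^2\sqrt u)$;
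3. for all $1\le i\le k<j$, we have $\|H_{>k,j}\|\le\tau$ and $\|R_{>i,j}\|\le2\|H_{>i,j}\|+10\tau$.

Let $g$ be a standard Gaussian row vector, and compute $q$ from $x=fl(gH)$ by (1). Then, for every $v\in\mathbb R^n$,
$$\mathbb P\Big(|qRv|\ge\frac u{40}\max_{j>k}|v_j|\Big)\ge\frac{c_2}n.$$

*Proof.* We take $c_1$ small. Since $\sqrt u\le c_1n^{-9/2}$, this also makes $u$ small. No other constant in the proof depends on $c_1$.

Put $a=gH$ and $z=aR^{-1}$. Lemma 4 gives $\|qR-a\|\le u\sqrt n\|g\|+4\sqrt n\,\gamma_n\|q\|$. Thus $\|q-z\|\le17\sqrt{u/n}\,(\|g\|+\|q\|)$, and so
$$\|q\|\le5\|g\|,\qquad\|q-z\|\le102\sqrt{u/n}\,\|g\|.\tag{9}$$

Fix $j>k$ with $|v_j|=\max_{l>k}|v_l|$. Let $i\ge0$ be the largest index with $\omega:=\|H_{>i,j}\|>\tau$. Then $i<k$, and hypothesis 3 gives
$$\|R_{>i+1,j}\|\le12\tau,\qquad\|R_{>k,l}\|\le12\tau\quad(l>k).\tag{10}$$
Write $\pi_h=fl(q_hr_{hj})$ and $\Pi_h=\pi_1+\dots+\pi_h$, with $\Pi_0=0$.

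*Step 1: the effect of changing one entry.* Let $\|g\|,\|g'\|\le12\sqrt n$, and suppose that $x$ and $x'=fl(g'H)$ differ only in entry $j$. Primes denote quantities computed from $x'$.

The numbers $q_1,\dots,q_k$ are unchanged, and hence so is $(qR)_l$ for $l\le k$. For $l>k$ with $l\ne j$, the number $t_l^{(k)}$ is unchanged. By Lemma 4, (9) and (10),
$$\Big|(qR)_l-\sum_{h\le k}q_hr_{hl}-t_l^{(k)}\Big|\le Cn^{3/2}u\tau.$$
So $(qR)_l$ changes by at most $Cn^{3/2}u\tau$.

For column $j$, the same estimate holds with $i+1$ in place of $k$. Lemma 4 also gives $|t_j^{(i+1)}|\le C\sqrt n\,\tau$. Therefore $t_j^{(i+1)}$ differs from $t_j^{(i)}-\pi_{i+1}$ by at most $Cu\sqrt n\,\tau$, and $\pi_{i+1}$ is unchanged. Summing over the columns gives
$$\big|(q'-q)Rv-v_j\big(t_j'^{(i)}-t_j^{(i)}\big)\big|\le Cn^{5/2}u\tau|v_j|\le u|v_j|/20.\tag{11}$$

*Step 2: the first $i$ subtractions commute with a small translation.* Let $w$ be the unit row vector along $(0,\dots,0,H_{>i,j}^\top)$. Write $g=g_\perp+\zeta w$, where $\zeta\sim N(0,1)$ is independent of $g_\perp$. Since $H$ is upper triangular, $\pi_1,\dots,\pi_i$ depend only on $g_\perp$. Given $g_\perp$, the variable $a_j$ is Gaussian with standard deviation $\omega>\tau$.

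For fixed $g_\perp$, define
$$\Phi_0(y)=fl(y),\qquad\Phi_h(y)=fl(\Phi_{h-1}(y)-\pi_h),\qquad\Phi=\Phi_i.$$
Then $t_j^{(i)}=\Phi(a_j)$. The function $\Phi$ is nondecreasing and is constant between consecutive boundaries.

Put $\lambda=512u$, $d=1024nu$ and $\mathcal P=\{0\}\cup\{\pm2^e:e\in\mathbb Z\}$. Let $\mathcal E$ be the event that
$$\|g\|\le10\sqrt n,\qquad|\zeta|\le10,\qquad0.1\le a_j\le10,$$
$$|\Pi_h|\le200\quad\text{and}\quad\mathrm{dist}(a_j-\Pi_h,\mathcal P)>d\qquad(0\le h\le i).$$
We estimate its probability in three parts.

- The three conditions in the first line hold together with probability at least $0.39$, since $a_j$ has standard deviation in $[1/2,1]$.
- We have $\mathrm{Cov}(z)\preceq16I$ and $[R]_g\le4$. By Lemma 5(b) and Kolmogorov's maximal inequality, $\max_h|\sum_{l\le h}z_lr_{lj}|\le160$ except with probability $0.01$. With (9) and $\|g\|\le10\sqrt n$, this gives $|\Pi_h|\le200$.
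- The $d$-neighborhood of $\mathcal P\cap[-256,256]$ has length at most $Cd\log(1/u)$. Conditioning on $g_\perp$, the distance condition costs at most $Cnd\log(1/u)/\tau\le C\sqrt u\log(1/u)\le0.01$.

Hence $\mathbb P(\mathcal E)\ge1/3$.

On $\mathcal E$, evaluate $\Phi$ at $a_j$ and at $a_j+\lambda$. By induction, both arguments of the rounding that defines $\Phi_h$ are within $\lambda+256hu\le d$ of $a_j-\Pi_h$. They therefore lie strictly between the same two consecutive elements of $\mathcal P$, inside $(-256,256)$. There $\lambda$ is an even multiple of the floating-point spacing. Rounding, including the tie rule, thus commutes with the translation, and
$$\Phi(a_j+\lambda)=\Phi(a_j)+\lambda.$$
Since $a_j\ge0.1$, the interval $[a_j,a_j+\lambda]$ contains at most $4097$ boundaries. At one of them, $\Phi$ jumps by at least $u/10$.

*Step 3: approaching such a boundary.* For fixed $g_\perp$, let $\mathcal B$ be the set of boundaries $b$ such that $\Phi$ jumps by at least $u/10$ at $b$, and $\mathcal E$ holds for some value $a_j\in[b-\lambda,b]$. By Step 2, these intervals cover all values of $a_j$ for which $\mathcal E$ holds.

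Across such an interval, $\zeta$ varies by at most $\lambda/\tau\le1/32$. So $\|g\|\le11\sqrt n$ there, and the conditional density of $a_j$ varies by a factor of at most 2.

Let $0<\eta\le u/2$. The intervals $(b/(1+\eta),b)$, $b\in\mathcal B$, are disjoint. Each lies in $[b-\lambda,b]$ and has length at least $\eta/11$. Let $\mathcal J$ be the event that $a_j$ lies in one of them. Comparing conditional probabilities and averaging over $g_\perp$ gives
$$\mathbb P(\mathcal J)\ge\frac\eta{22\lambda}\,\mathbb P(\mathcal E)\ge c_3\frac\eta u\tag{12}$$
for an absolute constant $c_3>0$.

*Step 4: changing no other entry.* Put $g'=(1+\eta)g$, and let $\mathcal C_l$ be the event $x'_l\ne x_l$. Lemma 9 gives $\mathbb P(\mathcal C_j)\le C\eta/u$.

Given $a_j$ with $|a_j|\le11$, each other $a_l$ is Gaussian with mean of modulus at most 22. Its standard deviation is at least $u/2$, by hypothesis 1. Lemma 9 then gives $\mathbb P(\mathcal C_l\mid a_j)\le C\eta/u$.

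The event $\mathcal J$ is contained in $\mathcal C_j\cap\{|a_j|\le11\}$, which depends only on $a_j$. Consequently,
$$\mathbb P\Big(\mathcal J\cap\bigcup_{l\ne j}\mathcal C_l\Big)\le Cn(\eta/u)^2.$$
Choose $\eta=c_4u/n$ with a small absolute constant $c_4$. By (12), the event $\mathcal J_0=\mathcal J\setminus\bigcup_{l\ne j}\mathcal C_l$ has probability at least $c_3c_4/(2n)$.

On $\mathcal J_0$, only entry $j$ of $x$ changes. In particular, the same function $\Phi$ serves for both rows, and $t_j'^{(i)}-t_j^{(i)}\ge u/10$. By (11), $|(q'-q)Rv|\ge u|v_j|/20$. So $g$ or $g'$ belongs to
$$\mathcal A=\{g:|qRv|\ge u|v_j|/40\}.$$
On the ball of radius $12\sqrt n$, the density of $g'$ is at most $e^{144n\eta}\le2$ times that of $g$. It follows that $\mathbb P(\mathcal J_0)\le3\,\mathbb P(g\in\mathcal A)$, which proves the lemma. $\square$

### 4.3 Proof of Theorem 1

Let $y=Rv$. By (6) and Lemma 8,
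$$\|y\|\le\|Xv\|+\sqrt{9s/8}\,\|v\|\le\|Qy\|+1.07\sqrt s\,\|v\|.\tag{13}$$
Since $\|v\|\le\|Qy\|/\sigma_n(QR)$, this gives
$$\|y\|\le\big(1+1.07\sqrt s/\sigma_n(QR)\big)\|Qy\|.\tag{14}$$
If $\theta=1/4$, then (4) follows from $\|D_Q\|\le1.003$.

Otherwise, let $k$ attain the minimum in Definition 1, and write $\alpha=\alpha_k(X)$ and $\beta=\beta_k(X)$. Split $Q=[Q',Q'']$ after column $k$.

If $y$ is supported on the first $k$ coordinates, so is $v$. Then $\|v\|\le\|Xv\|/\alpha\le\|y\|/\alpha$, and (13) yields
$$\sigma_k(Q')\ge1-1.07\theta\ge0.73.$$

Let $Z$ consist of the last $n-k$ columns of $R^{-1}$, so that $Q''=XZ+FZ$. The first $k$ rows of $R^\top RZ$ vanish because $R^\top$ is lower triangular. By (6), $X_{1:k}^\top XZ$ is therefore minus the first $k$ rows of $SZ$. Hence
$$\|P_kXZ\|\le\frac{9s}{8\alpha}\|Z\|,\qquad\|(I-P_k)XZ\|\le\beta\|Z\|.$$
Also $\|F\|\le0.051s/\alpha$, since $\alpha\le[X]_g$. Together,
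$$\|Q''\|\le\frac{1.07}{\sqrt s}\Big(1.176\frac s\alpha+\beta\Big)\le1.26\,\theta.\tag{15}$$

For any $y=(y',y'')$, we now have $0.73\|y'\|\le\|Qy\|+1.26\theta\|y\|$. Thus
$$\|D_Qy\|\le1.003\|y'\|+1.26\theta\|y''\|\le1.38\|Qy\|+3\theta\|y\|.$$
Substituting (14) proves (4).

Now let $\sigma_n(QR)\ge25\theta\sqrt{s\varepsilon}$. Then $\chi(Q)\sqrt\varepsilon\le0.23$. Lemma 6 gives $\|Q_1^\top Q_1-I\|_F\le0.14$, so $\chi(Q_1)^2\le1.33$. A second application gives the first bound in (3).

For the residual, put $F_1=Q_1R_1-Q$, $F_2=Q_2R_3-Q_1$, $E_1=R_2-R_1R$ and $E_2=R_4-R_3R_2$. Then
$$Q_2R_4-X=F+F_1R+Q_1E_1+F_2R_2+Q_2E_2.$$
By Lemmas 2 and 4, the error attached to each product $AB$ has Frobenius norm at most $1.001n^2u\|A\|\|B\|$. The norms of $Q,Q_1,Q_2,R_1,R_3$ are at most $1.05$, and those of $R,R_2$ are at most $1.05\|X\|$. Each of the five terms is therefore at most $1.16n^2u\|X\|$. $\square$

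**Remark 1.** By (15), the trailing columns of $Q$ are short when $\theta$ is small. This inflates $\kappa_2(Q)$, which is the quantity bounded in [8, 9], but it does not harm CholeskyQR2.

### 4.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(a).* Multiplying $H$ on the left by an orthogonal matrix changes neither the hypotheses nor the law of $X$. So we may take $H$ upper triangular.

Write $\alpha=\alpha_k(H)\le1$ and $\beta=\beta_k(H)$. For $c\le c_1$ and $m\ge n^3$,
$$n^2\sqrt u\le\sqrt\varepsilon\le L(\sqrt\varepsilon/\alpha+\beta)\le\tau.\tag{16}$$
In particular, $\alpha\ge\sqrt\varepsilon$ and $L^2n^2\le1/u$. Decreasing $c$ makes $u$ as small as needed.

*The possible factors $R$.* Let $\mathcal G$ be the event that the singular values of $G$ lie in $[0.9\sqrt m,1.1\sqrt m]$ and all entries of $GH$ have modulus at least $u^3$. The second condition fails with probability at most $mnLu^3$. With Lemma 5(a), this gives $\mathbb P(\mathcal G)\ge1-u/2$.

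On $\mathcal G$,
$$\|X-GH\|\le1.1u\sqrt{mn},\qquad1.9\,\varepsilon m\le s\le15\,\varepsilon m.\tag{17}$$
By (6) and Lemma 8, it follows that for every $v$,
$$\tfrac12\max\{\|Hv\|,\sqrt\varepsilon\|v\|\}\le\|Rv\|/\sqrt m\le2\|Hv\|+5\sqrt\varepsilon\|v\|.\tag{18}$$

On $\mathcal G$, the shift and all entries of $X$ are integer multiples of $u^4$. Rounding preserves the property of being a multiple of a given power of two. So the entries of the computed shifted Gram matrix are multiples of $u^8$, of modulus at most $2m\le1/u$. That matrix determines $R$. The deterministic set $\mathcal R$ of all factors that can occur on $\mathcal G$ thus has at most $u^{-10n^2}$ elements, and each satisfies (18).

*A fixed factor.* Fix $R\in\mathcal R$. Choose a power of two $M\in[\sqrt m,2\sqrt m)$. Choose a diagonal matrix $D$ of powers of two in $[1,L]$ such that the columns of $\hat H=HD$ have norms in $[1/2,1]$. Put $\hat R=RD/M$.

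Hypothesis 1 of Lemma 10 holds for $\hat H$. Hypothesis 2 follows from (16) and (18). For hypothesis 3, first note that $\|\hat H_{>k,j}\|\le L\beta\le\tau$.

Next, let $i\le k<j$. Choose $y$ supported on the first $i$ coordinates so that the first $i$ entries of $\hat H(e_j-y)$ vanish. Then $\|HDy\|\le1$, so $\|Dy\|\le1/\alpha$. By (16) and (18),
$$\|\hat R_{>i,j}\|\le\|\hat R(e_j-y)\|\le2\|\hat H_{>i,j}\|+5\sqrt\varepsilon(L+1/\alpha)\le2\|\hat H_{>i,j}\|+10\tau.$$

Let $Q(R)$ be the result of applying (1) to the rows of $X$ with this fixed $R$. Its rows are independent; we do not condition on $\mathcal G$ here. Scaling by powers of two commutes with rounding, so the row computed from $\hat H$ and $\hat R$ is $\hat q=Mq$. Thus $qRv=\hat q\hat RD^{-1}v$.

Split $v=(v',v'')$ after coordinate $k$. By Lemma 10, each row satisfies $|qRv|\ge u\|v''\|/(40L\sqrt n)$ with probability at least $c_2/n$. By Chernoff's bound, at least $c_2m/(2n)$ rows do so, except with probability $e^{-c_2m/(8n)}$. In that case,
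$$\|Q(R)Rv\|\ge\frac{c_5u\sqrt m}{Ln}\|v''\|\tag{19}$$
for an absolute constant $0<c_5\le1$.

*The actual factor.* Take a $u^4$-net of the unit sphere with at most $u^{-5n}$ points. Since $m\ge Cn^3\log(1/u)$, inequality (19) holds for all $R\in\mathcal R$ and all net points with probability at least $1-u/2$. On the intersection with $\mathcal G$, it holds for the factors that the algorithm computes.

Let $v$ be a net point. If $\|v''\|\ge1/(4L)$, then (19) gives
$$\|QRv\|\ge\frac{c_5u\sqrt m}{4L^2n}.\tag{20}$$
Otherwise, $\|H_{1:k}^+Hv\|\ge\|v'\|-L\|v''\|\ge1/2$, so $\|Hv\|\ge\alpha/2$. By (7) and (17),
$$\|QRv\|\ge\sqrt m\,(0.45\alpha-\varepsilon)\ge u\sqrt m,$$
and (20) holds again.

Passing to an arbitrary unit vector loses at most $u^4\|QR\|\le2u^4\sqrt{mn}$. For small $u$, this is less than half of (20), because $L^2n^2\le1/u$. Therefore
$$\sigma_n(QR)\ge\frac{c_5u\sqrt m}{8L^2n}.\qquad\square\tag{21}$$

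*Proof of Theorem 2(b).* The hypothesis implies that of (a), so we work on the event just constructed. Put $K=H_{1:k}^+H$, for which $1\le\|K\|\le\sqrt n/\alpha$. By (17), $\alpha_k(X)\ge\alpha\sqrt m/2$ and
$$\beta_k(X)\le\|X-X_{1:k}K\|\le1.1\sqrt m\,(\beta+2nu/\alpha).$$
Since $nu\le\varepsilon$, we get $\theta\le C(\sqrt\varepsilon/\alpha+\beta/\sqrt\varepsilon)$. Using $\varepsilon\le3mnu$,
$$25\theta\sqrt{s\varepsilon}\le C\theta\,mnu\sqrt m\le\frac{Cc\,u\sqrt m}{L^2n}.$$
For small $c$, this is below (21), and Theorem 1 applies. $\square$

*Proof of Corollary 1.* Any fixed $r\times r$ submatrix of $V$ has the law of $W_0(W^\top W)^{-1/2}$. Here $W$ is an $n\times r$ Gaussian matrix and $W_0$ is its top square block. The distance of a column of $W_0$ from the span of the others has the law of $|N(0,1)|$. Hence, except with probability $2\delta'$, we have $\|W_0^{-1}\|\le r^{3/2}/\delta'$ and $\|W\|_F\le n/\delta'$.

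Take $\delta'=\delta/(2n^2)$ and $\ell=4n^7/\delta^2$. With probability at least $1-\delta$, the following submatrices of $V^\top$ all have inverse norm at most $\ell$:

- each entry of the first row;
- each $2\times2$ submatrix of the first two rows;
- the leading $k\times k$ block.

Fix such a $V$ and put $Z=\Sigma V^\top$. The columns of $Z$ have norms in $[1/\ell,1]$. The sines of their pairwise angles are at least $\sigma_2/\ell\ge\Gamma\sqrt\varepsilon/\ell\ge u$.

Choose a power of two $M\in[1,\sqrt n]$ with $1/2\le[MZ]_g\le1$. Scaling $X$ by $M$ and $s$ by $M^2$ does not affect success. By Lemma 7, $H=MZ$ satisfies the standing hypotheses of Theorem 2 with $L=3\ell^2$, and
$$\sqrt\varepsilon/\alpha_k(H)+\beta_k(H)/\sqrt\varepsilon\le3\sqrt n\,\ell/\Gamma.$$
If the exponent in $\Gamma$ is large enough, Theorem 2(b) applies. $\square$

**Remark 2.** The rounding errors in different rows are dependent, because they share $R$. The union bound over $\mathcal R$ handles this dependence. It contributes the factor $n^2\log(1/u)$ to the required number of rows.

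### 4.5 Proof of Theorem 3

Under (i), Weyl's inequality and (7) give $\sigma_n(QR)\ge\sigma_n(X)/2$.

Under (ii), inequality (8) gives $\|X^+F\|\le\|X^+\Lambda^{-1}\|\|\Lambda F\|\le0.35$. Since $X^+QR=I+X^+F$, the same conclusion follows.

Now apply Theorem 1. Condition (5) suffices for a column shift because $50\sqrt{12}<174$. $\square$

### 4.6 Proof of Theorem 4

We first derive a general lower bound. Let $v_i$ be a unit right singular vector of $X$ with singular value $\sigma_i$ and $|e_n^\top v_i|\ge1/2$. Put $w=(R^\top R)^{-1}e_n$. By Lemma 8, $\|w\|\le8/(7s)$ and $\|Ew\|\le1/7$. From $(X^\top X+sI)w=e_n-Ew$, we obtain
$$\|Xw\|\ge\sigma_i|v_i^\top w|\ge\frac5{14}\,\frac{\sigma_i}{\sigma_i^2+s}.$$
Moreover, $r_{nn}Qe_n=r_{nn}^2(X+F)w$ and $r_{nn}^2\ge7s/8$. Hence
$$r_{nn}\|Qe_n\|\ge\frac5{16}\,\frac{s\sigma_i}{\sigma_i^2+s}-\|F\|.\tag{22}$$
We may assume that $Q$ has full rank. Taking $y=Rv$ in Definition 1 gives, for every $v\ne0$,
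$$\chi(Q)\ge\frac{r_{nn}\|Qe_n\|\,|e_n^\top v|}{\|QRv\|}.\tag{23}$$

*(a)* By (7), the right side of (22) is at least $0.119\sqrt s$. Take $v=v_n$ in (23), for which $\|QRv\|\le2.02n^2u[X]_g$. Then $\chi(Q)\ge0.0294\sqrt s/(n^2u[X]_g)$. Squaring and using $s\ge10mnu[X]_g^2$ proves the claim.

*(b)* Theorem 3(ii) holds with $\Lambda=\Sigma^{-1}$, so (4) gives the upper bound.

For the lower bound, put $\phi=\max_is\sigma_i/(\sigma_i^2+s)$. Then $\phi\ge s/(1.01\sigma_1)$. Since $[X]_g\ge\sigma_1/2$, we have $\|F\|\le0.104\phi$. All entries of $V$ have modulus $1/2$, so (22) gives $r_{44}\|Qe_4\|\ge0.2\phi$.

By (8), $\|X^{-1}F\|\le0.002$. The vector $v=(I+X^{-1}F)^{-1}v_4$ therefore has $|e_4^\top v|\ge0.49$ and $\|QRv\|=\sigma_4$. So (23) gives $\chi(Q)\ge0.098\phi/\sigma_4$.

Choose $k$ with $\sigma_k>\sqrt s\ge\sigma_{k+1}$. Every leading block of $V$ has inverse norm at most 2. By Lemma 7,
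$$\theta\sqrt s\le2s/\sigma_k+4\sigma_{k+1}\le12\phi,$$
which proves the lower bound.

*(c)* Here $\varepsilon=10u$, $\theta\sqrt s\le s+\delta\le111u$ and $\sigma_2(X)\ge\delta/1.42$. Theorem 3(ii) holds with $\Lambda=\mathrm{diag}(1,1/\delta)$. It gives success for $\delta\ge25000u^{3/2}$.

Now let $\delta\le70u^{3/2}$. Every entry of the first computed Gram matrix equals 1. The floating-point spacing is $2u$ just above 1 and $u$ just below it. Direct evaluation gives
$$r_{11}=1+54u,\qquad r_{12}=1-54u,\qquad r_{22}=fl(\sqrt{218u}),$$
$$q_{11}=1-54u,\qquad q_{21}=0,\qquad q_{12}=fl(108u/r_{22}),\qquad q_{22}=fl(\delta/r_{22}).$$

Let $B$ be the second computed Gram matrix. Then $b_{11}=1-108u$, and $fl(\sqrt{b_{11}})=q_{11}$. Since $fl(q_{22}^2)<0.43u\,fl(q_{12}^2)$, the smaller square is absorbed and $b_{22}=fl(q_{12}^2)$.

The significand of $q_{12}$ is $1.8286\ldots$ if $\log_2u$ is even and $1.2930\ldots$ if it is odd. Accordingly, $54u\,q_{12}$ equals $49.37\ldots$ or $34.91\ldots$ units in the last place of $q_{12}$. So $b_{12}=fl(q_{11}q_{12})$ has an error below $0.38$ such units, and $fl(b_{12}/q_{11})=q_{12}$.

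The last Cholesky pivot is therefore $b_{22}-fl(q_{12}^2)=0$. $\square$

## 5 Examples

The numbers in this section come from evaluating the formulas above. No new machine experiments are reported.

### 5.1 The arrowhead matrix

The matrix in [8] has $m=n=64$. Its first row consists of 30s. The other nonzero entries are $x_{ii}=10$ for $2\le i\le63$ and $x_{64,64}=\delta$. Dividing each row by its diagonal entry gives a condition number below 81, so the matrix is row-graded.

With $k=63$, we have $1/\alpha_k<0.8$ and $\beta_k=\delta$. The shift of [8] is $s\approx1.0\times10^{-8}$, which gives $\theta\approx8\times10^{-5}$ for small $\delta$. Condition (5) covers this family up to $\kappa_2(X)\approx6\times10^{14}$. The condition of [8] ends near $10^{11}$.

The reported run has $\delta=10^{-16}$, and our worst-case constants do not certify it. Its outcome does agree with the scale in (4):

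| Shift | $\sqrt s/\sigma_n(X)$ | $\theta\sqrt s/\sigma_n(X)$ | Outcome in [8] |
|---|---|---|---|
| $11\varepsilon[X]_g^2$ | $1.4\times10^{12}$ | $1.1\times10^{8}$ | success |
| $11\varepsilon\lVert X\rVert_2^2$ | $1.1\times10^{13}$ | $6.5\times10^{9}$ | failure |

Here $u^{-1/2}\approx0.95\times10^8$. On this matrix, $\theta\sqrt s$ is essentially proportional to $s$. The column-based shift thus gains a factor $p^{-2}$, where the analysis in [8] gives $p^{-1}$.

### 5.2 Repeated columns

The angle hypothesis cannot be dropped from Theorem 2(a). Let $X=[x,x,x]$, with equal inner products computed identically. Then $r_{12}=r_{13}$, and $t_2^{(1)}=t_3^{(1)}$ in every row. By (6) and Lemma 8,
$$r_{22}^2-r_{22}r_{23}=S_{22}-S_{23}\ge3s/4,\qquad r_{22}^2\le\|R(e_2-e_1)\|^2\le9s/4.$$
Thus $r_{23}/r_{22}\le2/3$, and the last subtraction in (1) has no severe cancellation. The last two columns of $Q$ are proportional up to entrywise relative errors of order $u$. Hence $\chi(Q)$ is at least of order $1/u$. If the conclusion of Theorem 2(a) held for this input, (4) would give $\chi(Q)\le Cm$.

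## 6 Discussions and conclusions

Numerical singularity alone does not stop Shifted CholeskyQR3. When the leading columns reveal a gap around $\sqrt s$, much of the ill-conditioning of the first $Q$-factor is harmless column scaling. Success then depends on a lower bound for $\sigma_n(QR)$. For row-graded matrices, that singular value is inherited from $X$. For tall Gaussian matrices under the hypotheses of Theorem 2, rounding to nearest creates it.

The results have several limits. The constants in Theorem 2 and Corollary 1 are not optimized, and these statements do not certify particular sizes in double precision. Their proofs use the order (1) and about $n^3\log(1/u)$ rows. We do not know how far either requirement can be relaxed. Theorem 4(a) proves numerical singularity of the second Gram matrix, which does not force breakdown in every run. In particular, the successful run on the Hilbert matrix in [8], whose spectrum has no wide gap, is outside our results.
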